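# The Stationary Kyle Setup in Reverse: Which propagator models are microfounded?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vodret, Mastromatteo, Tóth and Benzaquen obtained propagator models of price impact as linear equilibria of a stationary Kyle market. We ask which propagator models arise in this way when the statistics of dividends and noise trades are left free. Cut the cross-covariance of price and order flow at lag zero, and reflect each half. For a non-degenerate kernel and an insider who observes past shocks, a model is an equilibrium if and only if both reflected halves are autocovariances of purely non-deterministic processes. Under the original information sets this condition remains necessary. It remains sufficient for convex kernels with completely monotone order flow correlations, long memory included. Public data determine the informed share of the order flow at each frequency, and the equilibrium price always carries at least half of the variance of the insider's valuation. If impact decays as $k^{-\beta}$ and order flow correlations as $k^{-\gamma}$, with $0<\beta,\gamma<1$, the exponents reached by limits of equilibria are exactly those with $\beta\ge(1-\gamma)/2$.

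**Keywords:** Market microstructure, price impact, identification.

## 1 Introduction

A market leaves two public records: its prices and its order flow. Information-based models explain both through hidden quantities, namely what informed traders know and what uninformed traders need. When these inputs can be chosen freely, it is not obvious that such a model excludes anything.

The public records are often summarized by a *propagator model* [4]. It consists of the autocovariance function (ACF) $\Omega_k=\mathbb E[q_tq_{t+k}]$ of the order flow and a kernel $G$ that generates the price:
$$p_t=\sum_{k\ge0}G_k\,q_{t-k}.\tag{1}$$
Vodret, Mastromatteo, Tóth and Benzaquen [1] derived Eq. (1) as the equilibrium of a stationary version of the Kyle model [3]. Starting from the ACFs of dividends and noise trades, they computed $(G,\Omega)$ numerically in general and semi-analytically in the Markovian case. A stationary Markovian market had been treated earlier by frequency-domain methods [7], which we also use. In Ref. [2] the model was compared with data, using dividends as a proxy for fundamentals.

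Two restrictions on propagator models are well known. Absence of price manipulation requires the symmetrized kernel to be positive semidefinite [5, 6]. Price diffusion, if assumed, ties the decay of $G$ to that of $\Omega$ [4]; see Refs. [8, 9] for recent developments. Neither restriction tells us whether a given pair $(G,\Omega)$ is a Kyle equilibrium.

This paper answers that question for stationary linear equilibria. The answer is expressed through
$$R_k:=\mathbb E[p_{t+k}\,q_t],\qquad k\in\mathbb Z.\tag{2}$$
Absence of manipulation makes the sum $R_k+R_{-k}$ a positive semidefinite sequence. Equilibrium requires $R_{|k|}$ and $R_{-|k|}$ to be positive semidefinite *separately*. Up to logarithmic integrability conditions, nothing more is required if the insider observes past shocks (Theorem 1). In Ref. [1] he observes past dividends and noise trades, which may reveal less. We show that the criterion is still exact in that setting when $G$ is convex and $\Omega$ is a mixture of exponentials (Theorem 3).

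The construction lists every market compatible with given public data. It yields a sharp converse to Shiller's variance bound (Theorem 2). It also shows that the critical line $\beta=(1-\gamma)/2$ of Ref. [4] is the boundary of the exponents reached by limits of equilibria, with no assumption of diffusive prices (Theorem 4).

Section 2 fixes notations and Section 3 describes the market. Section 4 solves the inverse problem, and Section 5 compares the answer with earlier work. Section 6 treats the monotone case, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Notations

We write $z=e^{i\omega}$ and $\int h=\frac1{2\pi}\int_{-\pi}^{\pi}h\,d\omega$. We set $\langle g,h\rangle=\int g\bar h$ and $\|h\|^2=\langle h,h\rangle$. The Fourier coefficients of $h$ are $h_k=\int h\bar z^k$. The symbols $[h]_+$, $[h]_{>0}$ and $[h]_-$ retain the coefficients with $k\ge0$, $k>0$ and $k<0$ respectively.

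A filter $A=\sum_{k\ge0}A_kz^k$ always has real coefficients. It belongs to the Hardy space $H^2$ if they are square summable. If $L$ is the lag operator and $\eta$ is a standard white noise, the covariance of $A(L)\eta_{t+k}$ and $C(L)\eta_t$ is $(A\bar C)_k$.

A filter $A\in H^2$ is *outer* if the functions $z^kA$, $k\ge0$, span a dense subspace of $H^2$. This means that the past of $A(L)\eta$ reveals the past of $\eta$. It is *inner* if $|A|=1$ almost everywhere. We use three classical facts [13].

* **(H1)** A nonzero even integrable function $g\ge0$ equals $|A|^2$ for some $A\in H^2$ if and only if $\log g$ is integrable. The solutions are $A=\theta A^o$, with $\theta$ inner. Here $A^o$, the *outer factor* of $g$, is outer and positive on $(-1,1)$.
* **(H2)** A nonzero $A\in H^2$ with $\operatorname{Re}A\ge0$ is outer.
* **(H3)** A product of $H^2$ functions that lies in $L^2$ lies in $H^2$. A product or quotient of outer functions that lies in $L^2$ is an outer function in $H^2$.

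A sequence is a *regular ACF* if it consists of the Fourier coefficients of an even integrable $g\ge0$ with $\log g$ integrable. These are the ACFs of the nonzero purely non-deterministic processes.

Finally, $K_a=(1-a^2)/|1-az|^2$, for $0\le a<1$, is the Poisson kernel. Its coefficients are $a^{|k|}$.

## 3 The Stationary Kyle Market

### 3.1 Setup of the model

The market is driven by two independent standard Gaussian white noises $\eta$ and $\varepsilon$. We do not require summable ACFs, so long memory is allowed.

**Noise trader.** The noise trader (NT) submits $q^{\rm NT}_t=N(L)\varepsilon_t$, where $N\in H^2$ and $N_0\ne0$.

**Informed trader.** Dividends are $\mu_{t-1}=M(L)\eta_t$, with $M\in H^2$. The information $\mathcal I_t$ of the informed trader (IT) consists of the shocks behind past dividends and past noise trades: $\eta_s$ for $s\le t$ and $\varepsilon_s$ for $s<t$.

We call the market *invertible* if $M$ and $N$ are outer. Then $\mathcal I_t$ is generated by the past dividends and noise trades themselves. **Invertible markets have exactly the information sets of Ref. [1].**

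The IT values the asset at
$$p^{\rm IT}_t=\sum_{s\ge t}\mathbb E[\mu_s\mid\mathcal I_t]=V(L)\eta_t,\qquad V_j=\sum_{k>j}M_k .$$
We assume that these series converge and that $0\neq V\in H^2$. Every such $V$ occurs, and the corresponding dividend filters are
$$M=m-(1-z)V,\qquad m\in\mathbb R.\tag{3}$$

Given a kernel $G\in H^2$, a *strategy* is a pair $(A,C)$ with $A,C,GA,GC\in H^2$ and $C_0=N_0$. It prescribes the trades $q^{\rm IT}=A(L)\eta+(C-N)(L)\varepsilon$. The total order flow and the price are then
$$q=A(L)\eta+C(L)\varepsilon,\qquad p=(GA)(L)\eta+(GC)(L)\varepsilon .$$
The IT's expected gain per period is
$$J(A,C)=\mathbb E\big[q_t^{\rm IT}(p^{\rm IT}_t-p_t)\big]=\langle V-GA,A\rangle-\langle GC,C-N\rangle .$$

**Market maker.** The market maker observes the order flow and prices competitively:
$$p_t=\mathbb E[p^{\rm IT}_t\mid q_s,\ s\le t].\tag{4}$$

An *equilibrium* is a kernel $G\in H^2$ together with a strategy that maximizes $J$ and satisfies Eq. (4).

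### 3.2 Optimal insider trading

If $\operatorname{Re}G<0$ on a set of positive measure, then $\int\operatorname{Re}G\,|X|^2<0$ for some polynomial $X$, and $J$ is unbounded. It is also unbounded if $G=0$. So an equilibrium kernel is nonzero and satisfies the no-manipulation condition $\operatorname{Re}G\ge0$.

**Lemma 1.** *Let $0\neq G\in H^2$ and $\operatorname{Re}G\ge0$. A strategy maximizes $J$ if and only if*
$$V=\big[(G+\bar G)A\big]_+,\qquad N=C+\big[GC/\bar G\big]_{>0}.\tag{5}$$

*Proof.* Any other strategy is $(A+X,C+Y)$, with $X,GX\in H^2$ and $Y,GY\in zH^2$. The resulting change in $J$ is
$$\big\langle V-(G+\bar G)A,\,X\big\rangle+\big\langle N-C-GC/\bar G,\;GY\big\rangle-\int\operatorname{Re}G\,\big(|X|^2+|Y|^2\big).$$
So $(A,C)$ is optimal exactly when both linear terms vanish identically. This holds under Eq. (5).

For the converse, take $X=z^k$ with $k\ge0$, and $Y=z^k$ with $k\ge1$. By (H2), the functions $Gz^k$, $k\geq1$, span a dense subspace of $zH^2$. Since $N-C\in zH^2$, Eq. (5) follows. ∎

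Read shock by shock, Eq. (5) states that
$$p^{\rm IT}_t-\mathbb E[p_t\mid\mathcal I_t]=\sum_{j\ge0}G_j\,\mathbb E[q^{\rm IT}_{t+j}\mid\mathcal I_t].$$
This is the optimality condition of the receding-horizon program in Ref. [1, Sec. 3.3]. Indeed, conditioning its later instances on $\mathcal I_t$ shows that the expected future trades satisfy the first-order conditions of the date-$t$ program. Conversely, when those programs have unique solutions, as assumed there, the tail of each plan is the conditional expectation of the next plan. The displayed equation then follows.

## 4 The inverse problem

### 4.1 Condition for a microfoundation

From now on a *propagator model* is a pair $(G,\Omega)$ such that $G\in H^2$, $\Omega$ has a spectral density $f$, and the price variance $\Sigma_0=\int|G|^2f$ is finite. Thus $R_k=(Gf)_k$.

The model is *non-degenerate* if $\operatorname{Re}G\ge0$ and $\log\operatorname{Re}G$ is integrable. A *microfoundation* of the model is a market, together with an equilibrium whose kernel is $G$ and whose order flow has ACF $\Omega$.

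**Theorem 1.** *A non-degenerate propagator model has a microfoundation if and only if $(R_{|k|})_{k\in\mathbb Z}$ and $(R_{-|k|})_{k\in\mathbb Z}$ are both regular ACFs.*

*In that case let $\rho_+$ and $\rho_-$ be their spectral densities. Let $A^o$ and $C^o$ be the outer factors of $\rho_+/(G+\bar G)$ and $\rho_-/(G+\bar G)$. The microfoundations are given exactly by*
$$A=\theta A^o,\qquad C=\theta'C^o,\tag{6}$$
*where $\theta,\theta'$ are inner and $\theta'(0)\ne0$, with $V$, $N$ and $M$ defined by Eqs. (5) and (3).*

*Proof.* Consider a strategy satisfying Eq. (5). Its order flow has spectral density $f=|A|^2+|C|^2$. Since $C\ne0$, this density has an outer factor $Q$, and $GQ\in H^2$ by (H3). So $p_t$ lies in the closed span of the $q_s$, $s\le t$. All variables are Gaussian, so Eq. (4) is equivalent to
$$(V\bar A)_k=R_k\qquad\text{for all }k\ge0 .$$

By Eq. (5), the function $(G+\bar G)A-V$ has only coefficients of negative index. The same holds for its product with $\bar A$. We may therefore replace $V\bar A$ above by the real even function $(G+\bar G)|A|^2$. Hence Eq. (4) is equivalent to the first of the identities
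$$\big((G+\bar G)|A|^2\big)_k=R_{|k|},\qquad\big((G+\bar G)|C|^2\big)_k=R_{-|k|},\qquad k\in\mathbb Z.\tag{7}$$
The second identity is equivalent to the first, because $(G+\bar G)f$ has coefficients $R_k+R_{-k}$.

In a microfoundation $A\neq0$, because $V\ne0$, and $C\neq0$, because $N_0\neq0$. By (H1) and non-degeneracy, both functions in Eq. (7) have integrable logarithms. This proves necessity and Eq. (6).

Conversely, suppose that both sequences are regular ACFs. Then $\rho_++\rho_-=(G+\bar G)f$. The functions $\rho_\pm/(G+\bar G)$ therefore lie between $0$ and $f$, and they have integrable logarithms. Define $A$ and $C$ by Eq. (6). Then $|A|^2+|C|^2=f$, and $GA,GC\in H^2$ by (H3).

Define $V,N\in H^2$ by Eq. (5). We have $N_0=C_0\ne0$, and $V\neq0$ because $\langle V,A\rangle=\int\rho_+>0$. The strategy is optimal by Lemma 1, and Eq. (7) gives the pricing rule. ∎

The derivation of Eq. (7) did not use the integrability of $\log\operatorname{Re}G$. It therefore holds in every equilibrium.

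### 4.2 Generic equilibrium properties

**Response function.** A positive semidefinite sequence is largest at lag zero. Eq. (7) thus gives, in every equilibrium,
$$\mathbb E[(p_{t+\ell}-p_t)\,q_t]=R_\ell-R_0\le0\qquad(\ell\ge1).\tag{8}$$
No choice of dividends and noise trades makes the response rise above its value at the first price update. This restriction, like the full criterion, needs no dividend data. Both are invariant under a rescaling of $G$, so they are separate from the excess volatility problem studied in Ref. [2].

**Informed share of the order flow.** The fraction of the order flow spectrum driven by dividend shocks is $\varphi=|A|^2/f$. This is also the squared coherence between order flow and dividends. For a non-degenerate model, Eq. (7) gives
$$\varphi(\omega)=\frac{\rho_+(\omega)}{\rho_+(\omega)+\rho_-(\omega)}.\tag{9}$$
So $\varphi$ is the same in all microfoundations and can be computed from public data.

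**Price variance.** Let $\Sigma_0^{\rm IT}=\|V\|^2$ be the variance of the IT's valuation. Shiller's argument [12] gives $\Sigma_0\le\Sigma_0^{\rm IT}$. Optimal trading gives a bound in the other direction.

**Theorem 2.** *In every equilibrium,*
$$\Sigma_0\ \ge\ \tfrac12\,\Sigma_0^{\rm IT}.\tag{10}$$
*For a non-degenerate model that has a microfoundation, set $\Sigma_{\min}=\|[(G+\bar G)A^o]_+\|^2$. The values of $\Sigma_0^{\rm IT}$ over all its microfoundations form an interval with minimum $\Sigma_{\min}$ and supremum $2\Sigma_0$.*

*Proof.* Put $F=(G+\bar G)A$, so that $V=[F]_+$. Using Eq. (4) and $GA\in H^2$,
$$\Sigma_0=\mathbb E[p^{\rm IT}_tp_t]=\langle V,GA\rangle=\langle F,GA\rangle=\int(G+\bar G)\operatorname{Re}G\,|A|^2=\tfrac12\|F\|^2 .$$
Hence $2\Sigma_0-\Sigma_0^{\rm IT}=\|[F]_-\|^2\ge0$.

Now write $F=\theta F^o$ with $F^o=(G+\bar G)A^o$. We have $[\theta F^o]_-=[\theta[F^o]_-]_-$, whose norm is at most $\|[F^o]_-\|$. So $\theta=1$ minimizes $\Sigma_0^{\rm IT}$. Also $\|[z^nF^o]_-\|\to0$, so the supremum is $2\Sigma_0$.

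Finally, the inner functions $z^n(z+s)/(1+sz)$, $0\le s\le1$, join $z^{n+1}$ to $z^n$. By dominated convergence, $\Sigma_0^{\rm IT}$ is continuous along each such path. It therefore takes all intermediate values. ∎

Thus the price always reveals at least half of the variance of the IT's valuation. For a non-degenerate model, public data never exclude that it reveals barely more than half.

## 5 Relation with existing models

### 5.1 Kyle model

In Kyle's one-period equilibrium [3], informed and noise orders have equal variances, and the price reveals half of the private information. The second fact becomes Eq. (10). The first becomes Eq. (7) at $k=0$: the two components of the order flow have the same impact cost,
$$\int\operatorname{Re}G\,|A|^2=\int\operatorname{Re}G\,|C|^2=R_0/2 .$$

As a check, take $G_k=\lambda r^k$ with $\lambda>0$, $0<r<1$, and $f=1$. Put $s=\sqrt{1-r^2}$. Then $\rho_+=\lambda K_r$ and $\rho_-=\lambda$. With $\theta=\theta'=1$, Theorem 1 gives
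$$(A,C)=\frac{\sqrt{1+s}}{1+s-rz}\,\big(s,\ 1-rz\big),\qquad N=\frac1{\sqrt{1+s}},\qquad V=\frac{\lambda\sqrt{1+s}}{1-rz}.$$
Hence $\lambda=(\|V\|/\|N\|)\,s/(1+s)$, which is the closed form of Ref. [1, App. B.1]. Here $\Sigma_0/\Sigma_0^{\rm IT}=1/(1+s)$, which ranges over $(1/2,1)$. The values near zero reported for this ratio in Ref. [1, Sec. 6.3] are not compatible with Eq. (10).

Two further properties were inferred numerically in Ref. [1, Sec. 4.2]. The ACF of the price should be proportional to that of $p^{\rm IT}$, and $\Omega_k$ should be proportional to the NT's ACF for $k\ne0$. We have used neither, because neither is exact in general.

* Take $G=1+z/2$, $A=1$, $C=N=1/G$ and $V=2+z/2$. The lag-one autocorrelations of $p$ and $p^{\rm IT}$ are $2/9$ and $4/17$.
* Take $G=1$, $N=1+z/2+z^2/4$, $V=N+1$ and $A=C=V/2$. Then $\Omega_2/\Omega_1=4/9$, while the NT's ratio is $2/5$.

Both examples satisfy Eqs. (4) and (5), have summable ACFs, and are invertible for large $m$.

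### 5.2 Propagator model

Theorem 1 restricts $G$ and $\Omega$ jointly, and the kernel alone says little. Suppose that $G$ and $1/G$ are bounded, $\operatorname{Re}G\ge0$ and $G_0=1$. Then $A=1$, $C=N=1/G$ and $V=G+1$ satisfy Eq. (5). The error $p_t^{\rm IT}-p_t=\eta_t-\varepsilon_t$ is uncorrelated with present and past order flow, so this is an equilibrium. Every such kernel is thus microfounded for *some* order flow.

The inner factors in Eq. (6) are an instance of the ambiguity of moving-average representations, familiar in econometrics [11]. All-pass filters also appear in the arbitrage model of Ref. [9]. The minimum in Theorem 2 is analogous to Hasbrouck's lower bound on pricing errors [10]. The upper bound here comes from the IT's optimality.

## 6 Monotone case

We call a propagator model *monotone* if the sequence $(G_k)_{k\ge0}$ is convex and nonzero, and
$$\Omega_k=\int_{[0,1)}a^{|k|}\,\sigma(da)$$
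for a finite nonzero positive measure $\sigma$. This class contains positive mixtures of exponentials, and it allows non-summable $\Omega$. Within it, observing the shocks gives no extra freedom.

**Theorem 3.** *A monotone propagator model is non-degenerate, and the following are equivalent:*

1. *it has an invertible microfoundation;*
2. *it has a microfoundation;*
3. *$(R_{|k|})_{k\in\mathbb Z}$ is a regular ACF.*

*If they hold, the market of Theorem 1 with $\theta'=1$ and any inner $\theta$ is invertible for all large $m$.*

The proof is in Appendix A. In particular, for monotone models the whole interval of Theorem 2 is attained under the information sets of Ref. [1].

### 6.1 Exponential decay

Take $G_k=r^k$ and $\Omega_k=a^{|k|}$, with $0\le a,r<1$. None of these models admits price manipulation. Since $G+\bar G=1+K_r$,
$$\rho_-=\frac{K_a}{1-ar},\qquad\rho_+=K_a\Big(1+K_r-\frac1{1-ar}\Big).$$
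The bracket is smallest at $\omega=\pi$, where $1+K_r=2/(1+r)$. A nonzero rational function has an integrable log-modulus. So the model is microfounded if and only if
$$r\,(1+2a)\le1 .$$
For example, if successive order flows have correlation $1/2$, impact must at least halve at every step.

### 6.2 Power-law decay

Let $0<\beta,\gamma<1$. A *power-law model* with these exponents consists of an ACF $\Omega$ and a kernel with $G_k\to0$, such that
$$G_k-G_{k+1}\sim c_G\,\beta\,k^{-\beta-1},\qquad\Omega_k\sim c_\Omega\,k^{-\gamma},\qquad c_G,c_\Omega>0 .$$
In particular $G_k\sim c_Gk^{-\beta}$. The price need not be stationary, but the returns $\Delta p=((1-z)G)(L)\,q$ are.

We call the model a *limit of equilibria* if, along some sequence of equilibria, all auto- and cross-covariances of $(\Delta p,q)$ converge to those of the model. Dividends and noise trades may vary arbitrarily along the sequence.

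**Theorem 4.** *Let $\beta_c=(1-\gamma)/2$.*

1. *If $\beta<\beta_c$, no power-law model with exponents $(\beta,\gamma)$ is a limit of equilibria.*
2. *If $\beta\ge\beta_c$, then for every $0<r<1$ the model*
$$G=(1-rz)^{\beta-1},\qquad f=|1-z|^{\gamma-1}\tag{11}$$
*has an invertible microfoundation. As $r\to1$, these equilibria converge to a power-law model with exponents $(\beta,\gamma)$.*
3. *For $\beta\geq\beta_c$, the informed share $\varphi_r$ in the model (11) satisfies*
$$\lim_{\omega\to0}\ \lim_{r\to1}\ \varphi_r(\omega)=\frac{\sin\pi(\beta-\beta_c)}{\sin\pi(\beta-\beta_c)+\sin\pi\beta_c}.\tag{12}$$

The proof is in Appendix B. Part 2 provides equilibria with a non-summable order flow ACF, an extension anticipated in Ref. [1, Sec. 5.2].

In Refs. [4, 8], the exponent $\beta_c$ is selected by requiring diffusive prices. Theorem 4 makes no such requirement. Equilibria can produce any faster decay with $\beta<1$. They cannot produce a slower one, however strongly the fundamentals trend. Eq. (12) gives the boundary an economic meaning: in the family (11), it is where the informed share of the low-frequency order flow reaches zero.

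## 7 Conclusion

We have determined what the stationary Kyle model implies for prices and order flow when its hidden inputs are unrestricted. For non-degenerate kernels, it implies that each half of the price–flow cross-covariance is a regular autocovariance. The converse holds if the insider observes past shocks, and it holds under the original information sets in the monotone class. The two halves measure the informed and the noise-driven parts of the order flow. They confine the variance of the insider's valuation to an explicit interval, which ends at twice the price variance.

Outside the monotone class, Theorem 1 lists all candidate markets, but we have no more explicit test of whether one of them is invertible. Our results also concern stationary linear equilibria with one risk-neutral insider who does not discount. Competition, discounting or risk aversion would change Eq. (5), and it would be useful to know which of them can produce the rising response that Eq. (8) excludes.

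## References

[1] M. Vodret, I. Mastromatteo, B. Tóth, M. Benzaquen, *A stationary Kyle setup: microfounding propagator models*, arXiv:2011.10242.

[2] M. Vodret, I. Mastromatteo, B. Tóth, M. Benzaquen, *Do fundamentals shape the price response? A critical assessment of linear impact models*, arXiv:2112.04245.

[3] A. S. Kyle, *Continuous auctions and insider trading*, Econometrica 53 (1985), 1315.

[4] J.-P. Bouchaud, Y. Gefen, M. Potters, M. Wyart, *Fluctuations and response in financial markets: the subtle nature of "random" price changes*, Quant. Finance 4 (2004), 176.

[5] G. Huberman, W. Stanzl, *Price manipulation and quasi-arbitrage*, Econometrica 72 (2004), 1247.

[6] A. Alfonsi, A. Schied, A. Slynko, *Order book resilience, price manipulation, and the positive portfolio problem*, SIAM J. Financial Math. 3 (2012), 511.

[7] D. Bernhardt, P. Seiler, B. Taub, *Speculative dynamics*, Economic Theory 44 (2010), 1.

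[8] S. Fujiwara, Y. Sato, K. Kanazawa, *Is price-impact decay statistically identifiable by propagator estimation?*, arXiv:2611.10574.

[9] J. F. Bonart, *Diffusive market impact: a consistent microfoundation*, arXiv:2610.11691.

[10] J. Hasbrouck, *Assessing the quality of a security market*, Rev. Financial Studies 6 (1993), 191.

[11] M. Lippi, L. Reichlin, *VAR analysis, nonfundamental representations, Blaschke matrices*, J. Econometrics 63 (1994), 307.

[12] R. J. Shiller, *Do stock prices move too much to be justified by subsequent changes in dividends?*, Amer. Econ. Rev. 71 (1981), 421.

[13] J. B. Garnett, *Bounded Analytic Functions*, Academic Press (1981), Chapter II.

[14] A. Inoue, *Asymptotics for the partial autocorrelation function of a stationary process*, J. Anal. Math. 81 (2000), 65.

[15] J. R. M. Hosking, *Fractional differencing*, Biometrika 68 (1981), 165.

## A Proof of Theorem 3

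### A.1 Preliminaries

A convex square-summable sequence is nonnegative and nonincreasing. It can be written as
$$G=\sum_{n\ge1}c_nT_n,\qquad T_n=\sum_{k=0}^{n-1}(n-k)z^k,\qquad c_n=G_{n-1}-2G_n+G_{n+1}\ge0 .$$
The series converges in $L^2$, because the coefficients of its partial sums increase to those of $G$. We have
$$2\operatorname{Re}T_n=n+|1+z+\dots+z^{n-1}|^2,\qquad\operatorname{Im}T_n=\frac{n\sin\omega-\sin n\omega}{|1-z|^2}.$$
Hence $2\operatorname{Re}G\ge G_0>0$, so the model is non-degenerate. Also $\operatorname{Im}G\ge0$ on $(0,\pi)$.

Next, $f=\int K_a\,\sigma(da)$. Since $Gf$ is integrable, Fubini's theorem and Poisson's formula give $R_{-k}=\int a^kG(a)\,\sigma(da)$ for $k\ge0$. Thus
$$\rho_-=\int K_a\,G(a)\,\sigma(da).\tag{13}$$
This function is nonincreasing on $(0,\pi]$ and bounded below by a positive constant. So $R_{-|k|}$ is a regular ACF, and statements 2 and 3 are equivalent by Theorem 1.

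It remains to assume statement 3, take $C=C^o$, and show that $N$ and $M$ are outer. We need two lemmas.

**Lemma 2.** *Let $g=\int K_a\,\xi(da)$, where $\xi$ is a finite nonzero positive measure on $[0,1)$. Let $h\in H^2$ be outer, with $h(0)>0$ and $g/h\in L^2$. Then*
$$(g/\bar h)_k=\int\frac{a^k}{h(a)}\,\xi(da),\qquad k\ge0 .$$

*Proof.* The function $g$ is bounded below by a positive constant. So $1/h\in L^2$, and $1/h\in H^2$ by (H3). Poisson's formula gives $\int K_a\,\overline{z^k/h}=a^k/h(a)$. Integrate against $\xi$; Fubini's theorem applies because $g/|h|$ is integrable. ∎

**Lemma 3.** *If $\chi$ is even, bounded, and nondecreasing on $(0,\pi)$, then $\int\chi\rho_+\le\int\chi\rho_-$.*

*Proof.* Let $\Psi(\omega)=\int_0^\omega(\rho_+-\rho_-)\,dx$. This function is continuous and odd. It vanishes at $\pi$, because both densities have mean $R_0$. Its Fourier series is $2\sum_{k\ge1}(R_k-R_{-k})\sin(k\omega)/k$, where
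$$R_k-R_{-k}=\frac2\pi\int_0^\pi f(x)\operatorname{Im}G(e^{ix})\,\sin kx\,dx .$$
For $0<s<1$ and $0<\omega<\pi$, the Abel mean of this series is therefore
$$\frac2\pi\int_0^\pi f(x)\operatorname{Im}G(e^{ix})\,\log\frac{|1-se^{i(\omega+x)}|}{|1-se^{i(\omega-x)}|}\,dx .$$
It is nonnegative, because $\cos(\omega+x)\le\cos(\omega-x)$. Letting $s\to1$ gives $\Psi\ge0$ on $[0,\pi]$. Integration by parts then yields
$$\int_0^\pi\chi\,(\rho_+-\rho_-)\,d\omega=-\int_0^\pi\Psi\,d\chi\le0 .\qquad∎$$

### A.2 The noise filter is outer

Let $Q$ be the outer factor of $f$. Lemma 2 with $g=f$ and $h=Q$ gives
$$Q_k=\int\frac{a^k}{Q(a)}\,\sigma(da).$$
This recovers the known complete monotonicity of the moving-average coefficients (see Ref. [14]). In particular, $Q$ is nondecreasing on $[0,1)$, and $\nu(da)=\sigma(da)/(Q_0Q(a))$ is a probability measure.

Now apply Lemma 2 with $g=\rho_-$ and $h=GC$. Here $g/\bar h=C+GC/\bar G$, which lies in $L^2$. By Eqs. (5) and (13),
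$$N_k=\int\frac{a^k}{C(a)}\,\sigma(da)\quad(k\ge1),\qquad N_0=C_0 .$$
With $u=Q/C$, this reads
$$\frac{N(\zeta)}{Q_0}=\frac1{u(0)}+\int\frac{a\zeta}{1-a\zeta}\,u(a)\,\nu(da),\qquad|\zeta|<1 .$$
The real part of $a\zeta/(1-a\zeta)$ exceeds $-1/2$, and $u>0$ on $[0,1)$. By (H2), it is therefore enough to prove that
$$u(0)\int u\,d\nu\le2.\tag{14}$$

On the unit circle $|u|^2=1+\rho_+/\rho_-$, which is integrable. So $u\in H^2$, and Poisson's formula with Jensen's inequality gives $u(a)^2\le\int K_a|u|^2$. Put $w=\int K_a\,\nu(da)$, so that $\int w=1$. Then
$$u(0)^2\le1+\int\frac1{\rho_-}\,\rho_+,\qquad\Big(\int u\,d\nu\Big)^2\le1+\int\frac w{\rho_-}\,\rho_+ .\tag{15}$$

We know that $1/\rho_-$ is nondecreasing on $(0,\pi]$. We claim the same for $w/\rho_-$. By Eq. (13),
$$\frac{\rho_-(\omega)}{w(\omega)}=Q_0\,\frac{\int G(a)Q(a)\,K_a(\omega)\,\nu(da)}{\int K_a(\omega)\,\nu(da)} .$$
This is a weighted mean of a nondecreasing function of $a$. Passing from $\omega$ to $\omega'>\omega$ multiplies the weights by
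$$\frac{K_a(\omega')}{K_a(\omega)}=\frac{1-y\cos\omega}{1-y\cos\omega'},\qquad y=\frac{2a}{1+a^2},$$
which decreases with $a$. By Chebyshev's covariance inequality, the mean cannot increase. This proves the claim.

Both $1/\rho_-$ and $w/\rho_-$ are positive and bounded by their values at $\pi$. Lemma 3 therefore lets us replace $\rho_+$ by $\rho_-$ in Eq. (15). Both right-hand sides are then equal to $2$, which proves Eq. (14).

### A.3 The dividend filter is outer

By Eq. (3) and (H2), it suffices to show that $(1-z)V$ is bounded. We use only $A\in H^2$ and $|A|^2\le f$, so the argument covers every $\theta$. Write
$$V=(G+\bar G)A-Z,\qquad Z=[\bar GA]_- .$$

For $k\ge1$ we have $Z_{-k}=\sum_{j\ge0}A_jG_{j+k}$. Since $G_k$ is nonincreasing,
$$\sum_{k\ge1}|Z_{-k}-Z_{-k-1}|\le\sum_{j\ge0}|A_j|\,G_{j+1}\le\|A\|\,\|G\| .$$
So $(1-z)Z$ is bounded.

Next, $(1-z)G=\sum_{k\ge1}(G_{k-1}-G_k)(1-z^k)$. For $0<\omega\le\pi$ and $n=\lceil1/\omega\rceil$, this gives
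$$|(1-z)G|\le\omega\sum_{k<n}G_k+2G_n\le\Big(\omega\sqrt n+\frac2{\sqrt n}\Big)\|G\|=O(\sqrt\omega).$$
Since $f$ is nonincreasing on $(0,\pi]$, we also have $|A|^2\le f(\omega)\le\pi\Omega_0/\omega$. Hence $(1-z)(G+\bar G)A$ is bounded. This completes the proof of Theorem 3. ∎

## B Proof of Theorem 4

### B.1 Slow decay is excluded

Suppose that $2\beta+\gamma<1$. We rederive the asymptotics of the response found in Ref. [4]. In a power-law model,
$$\mathbb E[(p_{t+\ell}-p_t)q_t]=\sum_{j=1}^{\ell}G_{\ell-j}\Omega_j-\sum_{j\ge0}(G_j-G_{j+\ell})\,\Omega_j .$$
The term $j=0$ is bounded. Divide the rest by $c_Gc_\Omega\,\ell^{1-\beta-\gamma}$, and write the sums as integrals over $x$ with $j=\lceil\ell x\rceil$. The integrands are dominated by multiples of $(1-x)^{-\beta}x^{-\gamma}$ and $\min(1,1/x)\,x^{-\beta-\gamma}$. As $\ell\to\infty$, the limit is
$$\int_0^1(1-x)^{-\beta}x^{-\gamma}dx-\int_0^\infty\big(x^{-\beta}-(1+x)^{-\beta}\big)x^{-\gamma}dx .$$

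Use $x^{-\beta}-(1+x)^{-\beta}=\beta\int_0^1(x+y)^{-\beta-1}dy$ and the reflection formula. With $B$ the Beta function, the limit equals
$$B(1-\beta,1-\gamma)-\frac{\beta\,B(1-\gamma,\beta+\gamma)}{1-\beta-\gamma}=\frac{\pi\,\Gamma(1-\gamma)}{\Gamma(\beta)\,\Gamma(2-\beta-\gamma)}\left[\frac1{\sin\pi\beta}-\frac1{\sin\pi(\beta+\gamma)}\right].$$
This is positive, because
$$\sin\pi(\beta+\gamma)-\sin\pi\beta=2\cos\frac{\pi(2\beta+\gamma)}2\,\sin\frac{\pi\gamma}2>0 .$$
So $\mathbb E[(p_{t+\ell}-p_t)q_t]>0$ for some $\ell$. By Eq. (8), this quantity is nonpositive in every equilibrium, and hence in every limit of equilibria. This proves part 1.

### B.2 Construction of the equilibria

Put $b=1-\beta$ and $d=\beta_c$. The assumption $\beta\ge\beta_c$ means that $b+d\le1$.

In Eq. (11), $G_k=r^k(b)_k/k!$, where $(b)_k$ is the rising factorial. These are the moments of $r$ times a Beta$(b,1-b)$ variable, so they form a convex sequence. The density $f=|1-z|^{-2d}$ has outer factor $Q=(1-z)^{-d}$. Its ACF is [15]
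$$\Omega_k=\frac{\sin\pi d}{\pi}\,B(k+d,1-2d)\sim c_\Omega k^{-\gamma},\qquad k\geq0 .$$
Since $G$ is bounded, the price variance is finite. The model is therefore monotone, with
$$\sigma(da)=\frac{\sin\pi d}\pi\,a^{d-1}(1-a)^{-2d}\,da .$$

Let $(U_1,U_2,U_3)$ have the Dirichlet law with parameters $(d,b,1-b-d)$, where $U_3=0$ if $b+d=1$. Its moments are $\mathbb E[U_1^iU_2^j]=(d)_i(b)_j/(i+j)!$. The variable $U=U_1+rU_2$ lies in $[0,1)$ almost surely, and
$$\mathbb E[U^k]=\sum_{i+j=k}\frac{(d)_i}{i!}\,\frac{r^j(b)_j}{j!}=(GQ)_k .$$
All terms being nonnegative, we obtain for $k\ge0$
$$R_k=\sum_{j\ge0}(GQ)_{j+k}\,Q_j=\mathbb E\big[U^kQ(U)\big].$$
Thus $\rho_+=\mathbb E[K_U\,Q(U)]$, which is bounded below by a positive constant. Theorem 3 gives an invertible microfoundation.

Since $|1-z|\le2|1-rz|$, the functions $(1-z)G$ are bounded uniformly in $r$. They converge pointwise to $(1-z)^\beta$ as $r\to1$. By dominated convergence, all covariances of $(\Delta p,q)$ converge to those of the model with kernel $G_k=(b)_k/k!$. This kernel tends to zero and satisfies
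$$G_k-G_{k+1}=\frac{\beta\,G_k}{k+1}\sim\frac{\beta\,k^{-\beta-1}}{\Gamma(b)} .$$
This proves part 2.

### B.3 The informed share

Put $\kappa=b+2d$, so that $0<\kappa<2$. By Eq. (13) and monotone convergence, for $0<\omega\le\pi$,
$$\lim_{r\to1}\rho_-(\omega)=\frac{\sin\pi d}\pi\int_0^1\frac{(1+a)\,a^{d-1}(1-a)^{1-\kappa}}{(1-a)^2+4a\sin^2(\omega/2)}\,da .$$
As $\omega\to0$, the range $a<1/2$ contributes a bounded amount. On the remaining range, substitute $1-a=\omega x$ and use dominated convergence. This gives
$$\lim_{r\to1}\rho_-(\omega)\sim\omega^{-\kappa}\,\frac{\sin\pi d}\pi\int_0^\infty\frac{2x^{1-\kappa}}{1+x^2}\,dx=\frac{\sin\pi d}{\sin(\pi\kappa/2)}\,\omega^{-\kappa}.$$

On the other hand,
$$\lim_{r\to1}(\rho_++\rho_-)=2\,|1-z|^{-2d}\operatorname{Re}(1-z)^{-b}\sim2\cos(\pi b/2)\,\omega^{-\kappa}.$$
By Eq. (9), the iterated limit of $1-\varphi_r$ is therefore
$$\frac{\sin\pi d}{2\cos(\pi b/2)\,\sin(\pi b/2+\pi d)}=\frac{\sin\pi d}{\sin\pi(b+d)+\sin\pi d}.$$
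Since $d=\beta_c$ and $b+d=1-(\beta-\beta_c)$, this is Eq. (12). ∎
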